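# How much simultaneous coverage does an exact linear confidence distribution guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A data-dependent distribution on $\mathbb R^k$ is an exact confidence distribution in the linear sense ($l$-CD) if all its one-dimensional projections are exact confidence distributions. Fix a norm in advance, take a ball that holds most of the mass, and multiply its radius by a constant. We study the coverage that such a ball is guaranteed to have, uniformly over models, dimensions and norms. As the mass tends to one and the constant to infinity, the guarantee tends to a limit that is at least $1/2$ and strictly less than $1$. The upper bound comes from exact $l$-CDs, in specially built location models of growing dimension, that concentrate at a point in the sup norm although this point is inconsistent. For studentized exact $l$-CDs and balls centered at the estimator, the limit is $1$, and we prove a sharp convex-order inequality valid in every norm. For asymptotic $l$-CDs in growing dimension there is no positive guarantee.

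*AMS subject classifications:* primary 62F25, 62H12; secondary 52A21, 60E15.

*Keywords and phrases:* confidence distribution, Cramér–Wold device, simultaneous inference, consistency, embedding in $L_0$.

## 1. Introduction and the problem

The spread of a confidence distribution (CD) for a real parameter controls the error of its center. Singh, Xie and Strawderman [13, Theorem 3.1] proved that if the interquantile ranges of a CD are $O_p(a_n)$, then so is the error of its median. Their proof uses the definition of a CD and nothing about the model. In Section 5 of the same article they introduced the $l$-CD for a vector parameter, which calibrates every linear combination, and the $c$-CD, which calibrates central regions. Later accounts are in Xie and Singh [15], Schweder and Hjort [12] and Cui and Xie [2].

Calibration need not pass to nonlinear functions of the parameter; see Stein [14] and the false confidence theorem of Balch, Martin and Ferson [1]. Those results concern the mass assigned to fixed sets. They leave open whether the joint spread of an $l$-CD still controls the error of its center. In Stein's example it does so perfectly. The question matters whenever a joint CD is used to draw a simultaneous band, and we study it without restricting the dimension.

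Let $H=H(\mathbf X,\cdot)$ be a probability measure on $\mathbb R^k$ determined by the data $\mathbf X$. We write $\xi,\xi_1,\xi_2,\dots$ for CD random vectors, which given $\mathbf X$ are independent with law $H$. The true parameter is $\theta_0$.

**Definition 1.1.** $H$ is an *exact $l$-CD* if, whatever $\theta_0$ is, the following hold for each $\lambda\ne0$: (i) the conditional law of $\lambda'\xi$ is almost surely continuous; (ii) $U_\lambda=H\{x:\lambda'x\le\lambda'\theta_0\}$ has the $U(0,1)$ distribution.

This is Definition 5.1 of [13], with continuity required almost surely for each $\lambda$.

**Definition 1.2.** Let $\|\cdot\|$ be a nonrandom norm and $0<\beta<1$. A pair of statistics $(\hat\theta,r)$ is a *$\beta$-ball* of $H$ if $H\{x:\|x-\hat\theta\|\le r\}\ge1-\beta$ almost surely. For $L>1$, put

$$\gamma(\beta,L)=\inf P\big(\|\hat\theta-\theta_0\|\le Lr\big),\qquad \gamma^*=\sup_{\beta,L}\gamma(\beta,L).$$

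The infimum is over all dimensions, norms, models, true values, exact $l$-CDs and $\beta$-balls.

By monotonicity, $\gamma^*$ is also the limit as $\beta\to0$ and $L\to\infty$. On the real line the corresponding number is $1$. Our main result is that in general it is neither $0$ nor $1$.

**Theorem 1.1.** *We have $\tfrac12\le\gamma^*<1$. The same is true if only the sup norm is admitted.*

Two examples show why the norm is fixed in advance and why exactness is required.

**Example 1.1.** (*Normal mean, unknown covariance*) Take $n\ge2$ observations from $N_k(\theta,\Sigma)$, with $\Sigma$ nonsingular, sample mean $\bar X$ and sample covariance $S$. The multivariate $t_{n-1}$ law with center $\bar X$ and scale matrix $S/n$ is an exact $l$-CD for every $k$. If $k\ge n$, it lives on the affine hull of the sample, which almost surely misses $\theta_0$. So $\theta_0$ has Tukey depth zero, and there can be no guarantee for a norm fitted to the shape of $H$.

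**Example 1.2.** (*An asymptotic $l$-CD*) Let $X=\theta+Z\pm k^{1/3}e_J$, where $Z\sim N_k(0,I)$, the sign is fair, $J$ is uniform on $\{1,\dots,k\}$, and the three are independent. Take $H=N_k(X,I)$. For a unit vector $\lambda$, Taylor's formula gives

$$|P(U_\lambda\le\alpha)-\alpha|=\big|E\,\Phi\big(\Phi^{-1}(\alpha)\pm k^{1/3}\lambda_J\big)-\alpha\big|\le k^{-1/3}.$$

Thus all projections are calibrated in the limit, uniformly. In the sup norm, $(X,\sqrt{2\log(2k/\beta)})$ is a $\beta$-ball, while $\|X-\theta_0\|_\infty\ge k^{1/3}-|Z_J|$. For any fixed $\beta$ and $L$, the coverage tends to zero.

Section 2 associates with a norm a signed measure on directions. Section 3 uses it to prove the lower bound in Theorem 1.1, along with stronger bounds for symmetric and studentized $l$-CDs. Section 4 constructs the example behind the upper bound.

Both halves rest on the work of Kalton, Koldobsky, Yaskin and Yaskina [7], who showed that every normed space of dimension three embeds in $L_0$ and that this fails in higher dimensions. Measuring separation by a signed measure on hyperplanes goes back to Hilbert's fourth problem (Pogorelov [10]). Passing an exact moment identity from projections to norms is familiar from zonoid equivalence (Molchanov, Schmutz and Stucki [8]). Inequalities usually do not pass in this way; for the convex order see Pinelis [9] and Guéant [3]. To our knowledge, neither bound in Theorem 1.1 has appeared before.

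## 2. A signed average over directions

Call a norm *smooth* if it is $C^\infty$ away from the origin. We use the following result of [7, Corollary 4.3]. For every norm on $\mathbb R^3$, and hence on $\mathbb R^2$, there is a probability measure $\mu$ on the Euclidean unit sphere such that $\log\|x\|-\int\log|\lambda'x|\,\mu(d\lambda)$ is constant for $x\neq0$.

**Lemma 2.1.** *For a smooth norm on $\mathbb R^k$ there are a constant $C_0$ and a signed measure $\Psi$ on $S^{k-1}$, with total mass one and a smooth even density, such that*

$$\log\|x\|=\int\log|\lambda'x|\,\Psi(d\lambda)+C_0,\qquad x\ne0.\tag{2.1}$$

*If $\Pi$ is the orthogonal projection on a subspace of dimension one, two or three, the image of $\Psi$ under $\lambda\mapsto\Pi\lambda/|\Pi\lambda|$ is a probability measure.*

*Proof.* The case $k=1$ is trivial. For $k\ge2$, the Funk–Hecke formula shows that the kernel $\log|\lambda'x|$, integrated against the uniform law, multiplies spherical harmonics of degree $2j\ge2$ by

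$$m_j=\frac1k\prod_{i=1}^{j-1}\frac{-2i}{k+2i}.$$

These numbers are nonzero, and $|m_j|$ is of order $j^{-k/2}$. Expand $\log\|x\|=\sum_{j\ge0}Y_{2j}(x)$ on the sphere. By smoothness the terms decay faster than any power of $j$. Hence $1+\sum_{j\ge1}Y_{2j}/m_j$ is a smooth density that satisfies (2.1).

The image of $\Psi$ is even and has mass one, which settles the case of a line. In a subspace of dimension two or three it satisfies (2.1) for the restricted norm, with another constant. So does the symmetrization of the probability measure supplied by [7]. The difference of these two measures is even, has mass zero, and has a constant logarithmic transform. As the multipliers are nonzero, it annihilates every spherical harmonic, and so it vanishes. □

Thus $\Psi$ behaves as a probability measure on any scale-free function of $\lambda$ that involves at most three linearly independent vectors. We refer to this as *local positivity*. For nonzero $x,y$, define

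$$d(x,y)=\Psi\{\lambda:(\lambda'x)(\lambda'y)<0\}.$$

For the Euclidean norm, $\pi d(x,y)$ is the angle between $x$ and $y$. With $C$ a standard Cauchy variable, let

$$\omega(L)=\frac{2}{\log2}\,E\log\Big(1+\frac{|C|}{L-1}\Big).$$

This function is continuous and is $O(L^{-1}\log L)$ as $L\to\infty$.

**Lemma 2.2.** *(i) $0\le d(x,y)\le1$ and $d(x,y)+d(y,z)+d(z,x)\le2$. (ii) If $\|u\|>Lr$ and $x,y$ are within distance $r$ of $u$, then $d(x,y)\le\omega(L)$.*

*Proof.* Among three real numbers, at most two pairs have opposite signs. So (i) follows from local positivity.

For (ii), put $s=x+y$, $t=x-y$ and $\rho=\lambda't/\lambda's$. Then $\|t\|\le\|s\|/(L-1)$, and the signs of $\lambda'x$ and $\lambda'y$ differ exactly when $|\rho|>1$. Recall that $E\log|1+C\rho|=\frac12\log(1+\rho^2)$. Local positivity and (2.1) give

$$\frac{\log2}{2}\,d(x,y)\le\int\tfrac12\log(1+\rho^2)\,d\Psi=E\log\frac{\|s+Ct\|}{\|s\|}.$$

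The triangle inequality completes the proof. □

## 3. Lower bounds on the width of an $l$-CD

An identity that holds exactly for every $\lambda$ may be integrated against $\Psi$, however large its negative part is. This is how exactness enters.

### 3.1. General $l$-CDs

**Theorem 3.1.** *Let $H$ be an exact $l$-CD and $(\hat\theta,r)$ a $\beta$-ball in any nonrandom norm. Write $p=P(\|\hat\theta-\theta_0\|\le Lr)$, where $L>1$.*

*(i) Always, $p\ge\frac12-3\beta-\frac32\omega(L)$.*

*(ii) If $H$ is centrally symmetric about some statistic, then $p\ge\frac23-4\beta-2\omega(L)$.*

*(iii) If the norm is Euclidean, then $p\ge1-4\beta-4\omega(L)$.*

*Proof.* Every norm is within a factor $1+\epsilon$ of a smooth one [11, Section 3.4], and $\omega$ is continuous. We may therefore assume that the norm is smooth. Define

$$\Delta=E\{d(\xi_1-\theta_0,\xi_2-\theta_0)\mid\mathbf X\}=\int2U_\lambda(1-U_\lambda)\,\Psi(d\lambda).$$

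Each $U_\lambda$ is uniform and $\Psi$ has mass one. By Fubini's theorem,

$$E\Delta=\tfrac13.\tag{3.1}$$

Let $B$ be the event $\|\hat\theta-\theta_0\|>Lr$. Given the data, $\xi_1$ and $\xi_2$ both lie in the $\beta$-ball with probability at least $1-2\beta$. Lemma 2.2 therefore gives $\Delta\le2\beta+\omega(L)$ on $B$.

(i) Lemma 2.2(i), applied to three CD random vectors, shows that $\Delta\le2/3$. Hence $\frac13\le\frac23p+2\beta+\omega(L)$.

(ii) Let $\tilde\theta$ be the center of symmetry, $u=\tilde\theta-\theta_0$ and $D_i=\xi_i-\tilde\theta$. Then $|2U_\lambda-1|=P(|\lambda'D_1|<|\lambda'u|\mid\mathbf X)$. By local positivity,

$$1-2\Delta=\int(2U_\lambda-1)^2d\Psi=E\Big[\Psi\big\{\max_{i=1,2}|\lambda'D_i|<|\lambda'u|\big\}\Bigm|\mathbf X\Big]\ge0.$$

So $2/3$ may be replaced by $1/2$ in the argument for (i).

(iii) Here $\Psi$ is the uniform law. Put $V_\lambda=\min(U_\lambda,1-U_\lambda)$ and $\tau=2\{\beta+\omega(L)\}$. On $B$,

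$$\int V_\lambda\,d\Psi\le E\{d(\xi-\theta_0,\hat\theta-\theta_0)\mid\mathbf X\}\le\tau/2,$$

and so $\int(1-V_\lambda/\tau)^+d\Psi\ge1/2$. This last integral is nonnegative, and its expectation is at most $\tau$ because $V_\lambda\sim U(0,1/2)$. Thus $P(B)\le2\tau$. □

Part (i) proves $\gamma^*\ge1/2$.

**Remark 3.1.** Identity (3.1) says that two draws from an exact $l$-CD subtend an average angle of $\pi/3$ at the true parameter, in the geometry of every smooth norm. By (iii) and John's ellipsoid theorem, coverage $1-4\beta-4\omega(L)$ holds in any norm if the radius is multiplied by $L\sqrt k$. The point of (i) is that the factor $\sqrt k$ is absent.

Since the center of a $\beta$-ball is an estimator, lower bounds for estimation now give lower bounds on the width of every exact $l$-CD. Here is one instance.

**Corollary 3.1.** *There is an absolute constant $L$ with the following property. Let $X\sim N_k(\theta,\Sigma)$, where $\theta\in\mathbb R^k$ and $\Sigma$ is known and nonsingular. For any norm, let $q$ be the lower quartile of $\|X-\theta\|$. Every $0.01$-ball of every exact $l$-CD satisfies $\sup_\theta P_\theta(r>q/L)\ge1/5$.*

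*Proof.* Choose $L$ so that Theorem 3.1(i) gives $p\ge0.45$. Anderson's inequality, applied to the posteriors under the priors $N(0,t\Sigma)$ with $t\to\infty$, gives $\inf_\theta P_\theta(\|\hat\theta-\theta\|\le q)\le1/4$. Subtract the two bounds. □

For the sup norm and $\Sigma=I$, the order of $q$ is $\sqrt{\log k}$. So an exact $l$-CD must allow for multiplicity, although its definition considers one contrast at a time.

### 3.2. Studentized $l$-CDs

**Definition 3.1.** Let $T$ be a symmetric continuous random variable with $E\big|\log|T|\big|<\infty$. An exact $l$-CD is *studentized*, with center $\hat\theta$ and pivot $T$, if for each $\lambda\neq0$ there is a statistic $s_\lambda>0$ such that, given the data, $\lambda'\xi$ is distributed as $\lambda'\hat\theta+s_\lambda T$.

Example 1.1 is of this kind. So is any exact $l$-CD of the form $N(\hat\theta,\hat\Sigma)$, whatever the dependence between $\hat\theta$ and $\hat\Sigma$.

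**Theorem 3.2.** *Let $H$ be a studentized exact $l$-CD, and let $T_0,T_1$ be independent copies of its pivot. Fix any norm.*

*(i) For every convex function $\phi$ on $\mathbb R$,*

$$E\,\phi\Big(\log\frac{\|\hat\theta-\theta_0\|}{\|\xi-\hat\theta\|}\Big)\le E\,\phi\Big(\log\Big|\frac{T_0}{T_1}\Big|\Big).\tag{3.2}$$

*Equality holds when $k=1$, and for all $k$ when $\phi$ is linear.*

*(ii) Suppose that $T$ has a density $f$ and that $\kappa=2\pi(\sup f)^2ET^2$ is finite. Then every $\beta$-ball centered at $\hat\theta$ satisfies*

$$P(\|\hat\theta-\theta_0\|>Lr)\le\frac{9\kappa}{(1-\beta)^2L^2}.$$

*For a normal pivot, $\kappa=1$.*

*Proof.* Assume first that the norm is smooth. Put $u=\hat\theta-\theta_0$ and $D_i=\xi_i-\hat\theta$. Uniformity of $U_\lambda$ implies that $\lambda'u/s_\lambda$ has the law of $T$. So, for each $\lambda$, the vector $(\lambda'u,\lambda'D_1,\lambda'D_2)/s_\lambda$ consists of three independent copies $T_0,T_1,T_2$ of $T$.

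(i) By (2.1), $\log(\|u\|/\|D_1\|)=\int\log|\lambda'u/\lambda'D_1|\,d\Psi$. Local positivity permits Jensen's inequality, which gives

$$\phi\Big(\log\frac{\|u\|}{\|D_1\|}\Big)\le\int\phi\Big(\log\Big|\frac{\lambda'u}{\lambda'D_1}\Big|\Big)\,d\Psi.$$

We may assume that the right side of (3.2) is finite. Fubini's theorem then applies and yields (3.2). The equality cases are immediate.

(ii) Let $G$ be the geometric mean of $\|D_1\cos t+D_2\sin t\|$ over $t\in[0,2\pi]$. The average of $\log|\cos t|$ is $-\log2$, so

$$\log\frac{\|u\|}{G}=\int\log\frac{2|\lambda'u|}{\sqrt{(\lambda'D_1)^2+(\lambda'D_2)^2}}\,d\Psi.$$

Only three vectors occur, and Jensen's inequality applies again. Also $P(T_1^2+T_2^2<x^2)\le\pi(\sup f)^2x^2$. For $a>0$ it follows that

$$E\log^+\frac{\|u\|}{aG}\le E\log^+\frac{2|T_0|}{a\sqrt{T_1^2+T_2^2}}\le\frac{\kappa}{a^2}.$$

With conditional probability at least $(1-\beta)^2$, both $\|D_i\|\le r$, and then $G\le4r/\pi$. If in addition $\|u\|>Lr$, the choice $a=\pi L/(4\sqrt e)$ makes $\log(\|u\|/aG)\ge1/2$. The claim follows because $32e/\pi^2<9$.

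A general norm is handled by smooth approximation. In (i) the logarithmic ratios are integrable and converge uniformly, so Fatou's lemma applies after an affine minorant is subtracted from $\phi$. □

Taking $\phi(x)=x^+$ in (3.2) bounds the noncoverage by $E\log^+|T_0/T_1|/\{(1-\beta)\log L\}$. So for each fixed pivot the guarantee tends to one as $L\to\infty$.

## 4. An exact $l$-CD with an inconsistent median

Without studentization, the guarantee does not tend to one.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,1/2)$ there are a dimension $k$, a location model on $\mathbb R^k$, an exact $l$-CD $H$ and a statistic $\hat\theta$ such that, for every $\theta_0$,*

$$H\{x:\|x-\hat\theta\|_\infty\le\epsilon\}\ge1-\epsilon\quad\text{a.s.},\qquad P\big(\|\hat\theta-\theta_0\|_\infty\ge1/\epsilon\big)\ge c.$$

Taking $\epsilon<\min(\beta,L^{-1/2})$ gives $\gamma(\beta,L)\le1-c$, which completes Theorem 1.1. The coordinatewise median of $H$ is within $\epsilon$ of $\hat\theta$. Hence, as $\epsilon\to0$, the $l$-CD concentrates jointly in the sup norm while its median is inconsistent in that norm. In this sense Theorem 3.1 of [13] has no dimension-free version.

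The construction starts from a tight cluster of points, far from $\theta_0$, which any given hyperplane through $\theta_0$ is likely to split. The probability that it is not split depends on the hyperplane. Other configurations must cancel that dependence exactly, and their total weight must stay bounded as $\epsilon\to0$. The negative part of $\Psi$ makes this possible.

### 4.1. Agreement functions

Let $V$ be a finite-dimensional coordinate space, and identify functions of $\lambda\in V$ that are equal almost everywhere. For vectors $x_1,\dots,x_{10}$, let $A(x_1,\dots,x_{10})$ be the indicator that the numbers $\lambda'x_i$ are all positive or all negative. Shorter lists are padded by repetition.

Write $\mathcal A(b)$ for the set of functions $\int A(x)\,Q(dx)$, where $Q$ is a positive measure of mass at most $b$ on lists of nonzero vectors. A constant $b\ge0$ belongs to $\mathcal A(b)$.

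The pairs $(f,b)$ with $f\in\mathcal A(b)$ form a convex cone. It is closed, with $f$ taken in $L^2$ of the sphere, because $x\mapsto A(x)$ is continuous on the compact set of lists of unit vectors. We may therefore add and average membership relations. Two further facts will be used.

(a) *A nonnegative even function of the signs of $\lambda'x_1,\dots,\lambda'x_{10}$, bounded by $b$, lies in $\mathcal A(2^{10}b)$.*

To see this, sum over the sign patterns. Note that the event $|\lambda'x|>|\lambda'y|$ has indicator $A(x+y,x-y)$.

(b) *Let $g:\mathbb R\to\mathbb R$ be piecewise continuous, vanish at $\pm\infty$, and have total variation $v(g)<\infty$. Put $\rho=\lambda'x/\lambda'y$, where $y\neq0$. Then $v(g)+g(\rho)\in\mathcal A(2v(g))$. If $g\ge0$, then also $g(\rho)\in\mathcal A(v(g))$.*

This is trivial if $\rho$ is constant. Otherwise, decomposing into level sets writes $g^\pm$ as mixtures of indicators of bounded intervals, with total weights at most $v(g^\pm)/2$. The indicator of $s<\rho<t$ is $A(x-sy,ty-x)$, and one minus it is $A(x-sy,x-ty)$. Both claims follow.

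### 4.2. An exact identity with bounded weights

**Lemma 4.1.** *There are a smooth norm on $\mathbb R^5$, a random basis $b_1,\dots,b_5$ with sum $b$, a random vector $a$ with $\|a\|=1$, and smooth even functions $g_a$ on $\mathbb R$, with common compact support and uniformly bounded first derivatives, such that*

$$F(\mu):=P\big(b_1'\mu,\dots,b_5'\mu\text{ have one sign},\ 1<|b'\mu|<e\big)=E\,g_a(a'\mu)\tag{4.1}$$

*for all $\mu\in\mathbb R^5$. Moreover, $\bar g=Eg_a$ satisfies $\bar g(0)=0$ and*

$$\zeta:=-\int_0^\infty\bar g(t)\,\frac{dt}t>0.$$

*Proof.* On $\mathbb R^3\times\mathbb R^2$ let $\|(x,y)\|=N(|x|,|y|)$. Here $N$ is a smooth planar norm, even in each coordinate, with $N(1,t)=N(t,1)=1$ for $|t|\le1/2$. Its unit ball is a square with rounded corners.

Take $x$ uniform on $S^2$ and fix $y$ with $|y|=1/2$. Since $\|(x,y)\|=\|(x,0)\|$, (2.1) gives

$$\int E\big\{\log|\mu_1'x+\mu_2'y|-\log|\mu_1'x|\big\}\,\Psi(d\mu)=0.$$

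The variable $\mu_1'x$ is uniform on $[-|\mu_1|,|\mu_1|]$, and $\int_{-1}^1\log|s+t|\,ds$ is strictly increasing in $|t|$. So the integrand is positive almost everywhere. Hence the density of $\Psi$ is negative on a nonempty open symmetric set $O$.

Choose a basis whose closed cone $\{\mu:b_i'\mu\ge0\text{ for all }i\}$ meets the sphere only within $O$. Randomize it with a smooth density, supported in a compact neighborhood so small that this remains true. Then $F$ is even, nonnegative and not identically zero. It vanishes near $0$, outside a bounded set, and in directions outside $O$. It is smooth, because a linear change of $\mu$ can be transferred to the density of the basis.

The Radon inversion formula in $\mathbb R^5$ [4, Chapter I] states that

$$F(\mu)=c_5\,E\,(\partial_t^4\mathcal RF)(w,w'\mu),$$

where $w$ is uniform on $S^4$, $c_5$ is a constant, and $\mathcal RF(w,t)$ is the integral of $F$ over the hyperplane $w'\mu=t$. This is (4.1), with $a=w/\|w\|$ and $g_a(t)=c_5(\partial_t^4\mathcal RF)(w,\|w\|t)$. In particular $\bar g(0)=F(0)=0$.

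Frullani's integral gives

$$\int_0^\infty\{F(t\mu)-\bar g(t)\}\,\frac{dt}t=-E\{g_a(0)\log|a'\mu|\}.$$

Integrate against $\Psi$. By (2.1) and $\|a\|=1$, the right side becomes $C_0\bar g(0)=0$. Therefore $-\zeta=\int\!\int_0^\infty F(t\mu)\,t^{-1}dt\,\Psi(d\mu)<0$. □

Fix these objects once and for all. Constants that depend only on them are absolute.

Give $V=(\mathbb R^5)^{\otimes n}$ the injective tensor norm. We need only that the norm of an elementary tensor is the product of the norms of its factors. With independent copies $a_i$ of $a$, let

$$z=a_1\otimes\cdots\otimes a_n,\qquad\text{so that }\|z\|=1.$$

Amplifying a fixed gain by iteration in this way is in the spirit of the blocking argument of James [6].

**Lemma 4.2.** *There is an absolute constant $B_1$ such that, given $\Lambda>1$ and $\delta\in(0,1)$, for all large $n$ and every nonzero $y\in V$,*

$$\delta-P\big(\Lambda^{-1}\le|\lambda'z/\lambda'y|\le\Lambda\big)\in\mathcal A(B_1).$$

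*Proof.* Put $\rho=\lambda'z/\lambda'y$. For a function $g$ on $\mathbb R$ or $\mathbb R^5$, and a number $R$ to be chosen, define

$$Mg(t)=\int_{-\infty}^\infty g(e^{-u}t)\,e^{-|u|/R}\,du.$$

On $\mathbb R$ we have $v(Mg)\le2R\,v(g)$. We obtain three membership relations and add them.

First, condition on all factors of $z$ except $a_i$. Then $z=Ta_i$ for a linear map $T$, and $\rho=a_i'\mu$ with $\mu=T'\lambda/\lambda'y$. By (4.1), the conditional mean of $Mg_{a_i}(\rho)$ is

$$MF(\mu)=E_b\big[I\{b_1'\mu,\dots,b_5'\mu\text{ have one sign}\}\,h(\log|b'\mu|)\big],$$

where $h(s)=\int_{s-1}^se^{-|u|/R}du$. The function $h$ is unimodal and at most one. So $MF(\mu)$ is a mixture, of total weight at most one, of indicators that the $b_j'\mu$ have one sign and $t_1<|b'\mu|<t_2$. Each such indicator equals

$$\sum_\pm A\big(y,\ \pm Tb_1,\dots,\pm Tb_5,\ \pm Tb-t_1y,\ t_2y\mp Tb\big).$$

Average over $T$ and $i$. With $\hat g=n^{-1}\sum_ig_{a_i}$, we obtain

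$$E\,M\hat g(\rho)\in\mathcal A(2).\tag{4.2}$$

Second, the variance formula for a sample mean gives $E\,v(\bar g-\hat g)=\int E|\bar g'-\hat g'|\le C_1/\sqrt n$, with $C_1$ absolute. Put $\delta_n=2RC_1/\sqrt n$. Apply (b) to $M(\bar g-\hat g)$ for fixed $a_1,\dots,a_n$, and then average. This gives

$$\delta_n+E\,M\bar g(\rho)-E\,M\hat g(\rho)\in\mathcal A(2\delta_n).\tag{4.3}$$

Third, $M\bar g(\pm e^u)=\int\bar g(e^s)e^{-|u-s|/R}ds$. Hence $v(M\bar g)\le4\int|\bar g(e^s)|\,ds$ for every $R$, and

$$\big|M\bar g(\pm e^u)+\zeta e^{-|u|/R}\big|\le e^{-|u|/R}\int|\bar g(e^s)|\,(e^{|s|/R}-1)\,ds.$$

Now $\bar g(e^s)$ vanishes for large $s$ and is $O(e^{2s})$ as $s\to-\infty$. So the last integral tends to zero as $R\to\infty$. Fix $R\ge\log\Lambda$ so large that it is at most $\zeta/2$. Then

$$g(t)=-M\bar g(t)-\frac\zeta{2e}\,I\{\Lambda^{-1}\le|t|\le\Lambda\}$$

is nonnegative, and its variation is at most an absolute constant $C_2$. By (b),

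$$E\,g(\rho)\in\mathcal A(C_2).\tag{4.4}$$

The sum of (4.2)–(4.4) is

$$\delta_n-\frac\zeta{2e}\,P(\Lambda^{-1}\le|\rho|\le\Lambda)\in\mathcal A(2+2\delta_n+C_2).$$

Multiply by $2e/\zeta$, take $n$ so large that $2e\delta_n/\zeta\le\delta$, and add the constant $\delta-2e\delta_n/\zeta$. □

**Proposition 4.1.** *There is an absolute constant $B$ with the following property. For every $\eta\in(0,1)$ and $L>1$ there are a finite-dimensional normed space $V$ and random vectors $z,u\in V$, with $\|z\|=1$ and $\|u\|\le1/L$, such that*

$$\eta-P\big(|\lambda'z|>|\lambda'u|\big)\in\mathcal A(B).$$

*Proof.* Choose $J\geq1$ and $\delta>0$ with $2^{-J}+33\delta=\eta$. Put $K_j=(4/\delta)^j$ and $\Lambda=\max(K_J,4^JL)$, and take $n$ from Lemma 4.2.

Place independent copies of $z$ at the leaves of a binary tree of depth $J$. Attach independent $U[1,2]$ multipliers to the edges. The contribution of a leaf is its vector times all the multipliers on its path from the root. For a node $\nu$, let $Y_\nu$ be the sum of the contributions of the leaves in its subtree, and let $Y$ be the total. For $\nu$ at depth $j\ge1$, define

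$$D_\nu=\{|\lambda'Y_\nu|>K_j|\lambda'(Y-Y_\nu)|\}.$$

At the root let $D_\nu$ be the sure event. By symmetry, $q_j=P(D_\nu)$ depends only on $j$ and $\lambda$.

Consider a node $0$ at depth $j$, with children $1$ and $2$. Write $y_i=\lambda'Y_i$ and $t=\lambda'(Y-Y_0)$, and let $N_i=\{|y_i+t|<\delta|y_i|\}$. We claim that

$$I_{D_0}+2I_{N_1}+2I_{N_2}-I_{D_1}-I_{D_2}\ge0.\tag{4.5}$$

Suppose that $D_1$ occurs and that neither $N_i$ does. Then $|y_2+t|$ and $|y_2|$ are both less than $|y_1|/(4K_j)$. It follows that $|y_1+y_2|>\frac34|y_1|>K_j|t|$, so $D_0$ occurs. Also $D_2$ fails, since it would similarly imply $|y_1|<|y_2|$. By symmetry this proves (4.5).

The left side of (4.5) is an even function of the signs of ten linear forms in $\lambda$. By (a), it lies in $\mathcal A(5\cdot2^{10})$.

Next write $Y_i=\tau\tilde Y$, where $\tau$ is the multiplier on the edge from $0$ to $i$, and condition on everything except $\tau$. If $\tilde Y=0$, then $N_i$ is empty. Otherwise its conditional probability is $g(t/\lambda'\tilde Y)$, where

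$$g(s)=P(|\tau+s|<\delta\tau)=\Big\{\min\Big(2,\frac{-s}{1-\delta}\Big)-\max\Big(1,\frac{-s}{1+\delta}\Big)\Big\}^+.$$

This function is unimodal and at most $4\delta$. So (b), applied to $-g$, gives $8\delta-P(N_i)\in\mathcal A(16\delta)$. Combining this with the expectation of (4.5),

$$q_j-2q_{j+1}+32\delta\in\mathcal A(B_2),\qquad B_2=5\cdot2^{10}+64.$$

Multiply by $2^{j-J}$ and sum over $0\le j<J$. The weights total less than one, and the sum telescopes. Adding a constant less than one, we get

$$2^{-J}+32\delta-q_J\in\mathcal A(B_2+1).\tag{4.6}$$

Finally, fix a leaf. Let $z$ be its vector and $\tau^*$ the product of its multipliers, and put $y=(Y-\tau^*z)/\tau^*$. Then $y$ is independent of $z$, is almost surely nonzero, and has $\|y\|\le4^J$. With $\rho=\lambda'z/\lambda'y$, we have $q_J=P(|\rho|>K_J)$. The function

$$I\{|\rho|>K_J\}+I\{\Lambda^{-1}\le|\rho|\le\Lambda\}-I\{|\rho|>\Lambda^{-1}\}$$

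is nonnegative, so it lies in $\mathcal A(2^{11})$ by (a). Add its expectation to (4.6) and to the conclusion of Lemma 4.2, averaged over $y$. This proves the proposition with $u=y/\Lambda$ and $B=B_1+B_2+1+2^{11}$. □

### 4.3. From the identity to an $l$-CD

Proposition 4.1 makes one probability free of $\lambda$. The next lemma turns this into a whole distribution that is free of $\lambda$. It uses a signed measure whose projections vanish in prescribed directions, a device known in discrete tomography as a switching component [5].

**Lemma 4.3.** *There are absolute constants $p_0,\eta_0>0$ such that, for each $0<\eta\le\eta_0$, there is a random vector $w\in\mathbb R^{10}$ with $\sum|w_i|\le1$ and the following properties.*

*(i) With probability at least $p_0$, all $w_i$ are positive and $\sum w_i\ge1-\eta$.*

*(ii) If $\sigma\in\{-1,1\}^{10}$ is independent of $w$ and $P(\sigma_1=\dots=\sigma_{10})=\eta$, then $|\sigma'w|\sim U(0,1)$.*

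*Proof.* Put $\tau_0=1/800$ and $\alpha=p_0\eta$. We shall choose $p_0\le1$ and $\eta_0\le\tau_0$, so that $\alpha\le\tau_0$.

Let $\nu_0$ be the law of $tw^\circ$, where $t\sim U[1-\alpha,1]$ and, independently, $w^\circ$ is uniform on $\{w:w_i\ge1/20,\ \sum w_i=1\}$. For $2\le j\le10$, let $\pi_j$ be the law of $-\tau(e_1+e_j)$, where $\tau\sim U[\tau_0,2\tau_0]$. Define the signed measure

$$\nu=\nu_0*(\delta_0-\pi_2)*\cdots*(\delta_0-\pi_{10}).$$

If $\sigma$ is not constant, then $\sigma_1+\sigma_j=0$ for some $j$. The image of $\nu$ under $w\mapsto\sigma'w$ is therefore zero.

The measure $\nu-\nu_0$ has mass $-1$ and is supported in

$$K=\Big\{w:w_i\ge0,\ \sum w_i\le1-2\tau_0\Big\}.$$

Given $t$, the vector $tw^\circ$ has a bounded density on a hyperplane, and each $\pi_j$ has a bounded density on a transversal line. So $\nu-\nu_0$ has a density bounded by an absolute constant $C_3$. Consequently, for constant $\sigma$, the image of $\nu$ under $w\mapsto|\sigma'w|$ has density

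$$\alpha^{-1}I_{[1-\alpha,1]}+\varphi.$$

Here $\varphi$ is supported in $[0,1-2\tau_0]$, $\int\varphi=-1$, and $|\varphi|\le C_4$ with $C_4$ absolute.

Let $(d_1,\dots,d_{20})$ be Dirichlet with all parameters $1/10$. Let $\nu_1$ be the law of $(1-\alpha)(d_i-d_{10+i})_{i\le10}$. Any ten of the $d_i$ have a $U(0,1)$ sum. So under $\nu_1$, $|\sigma'w|$ is uniform on $[0,1-\alpha]$ for every $\sigma$.

The Dirichlet density is bounded below on the simplex. The image of the uniform law on the simplex under $d\mapsto(d_i-d_{10+i})$ has a positive continuous density inside the unit $\ell_1$ ball. Also $K/(1-\alpha)$ stays in a fixed compact subset of that open ball. Hence the density of $\nu_1$ is at least an absolute constant $c_1>0$ on $K$.

Lastly, let $\nu_2$ be the image under $s\mapsto se_1$ of the density $\frac12I_{[0,1-\alpha]}-\alpha\varphi$. Take $p_0\le c_1/(4C_3)$ and $\eta_0\le1/(2C_4)$. Then

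$$\tfrac12(1-\alpha)\nu_1+\nu_2+p_0\nu$$

has mass one and dominates $p_0\nu_0$. We take it as the law of $w$, and (i) follows.

For nonconstant $\sigma$, the density of $|\sigma'w|$ is $I_{[0,1-\alpha]}-\alpha\varphi$. For constant $\sigma$ there is the further term $p_0(\alpha^{-1}I_{[1-\alpha,1]}+\varphi)$. Since $\eta p_0=\alpha$, the mixture has density $I_{[0,1]}$. □

*Proof of Theorem 4.1.* Apply Proposition 4.1 with $\eta=\min(\epsilon,\eta_0)$ and $L=24/\epsilon^2$. It gives a measure $Q$ of mass $b\le B$ such that

$$E\,A(z+u,z-u)+\int A(x)\,Q(dx)=\eta\quad\text{for almost every }\lambda.$$

Divide by $1+b$. We obtain a random list $(x_1,\dots,x_{10})$ of nonzero vectors whose agreement probability is $\eta'=\eta/(1+b)$ for almost every $\lambda$. With probability at least $1/(1+B)$, the list consists of the vectors $z\pm u$.

Using finitely many norming functionals, choose a linear map $\iota:V\to\mathbb R^k$ with $\frac12\|x\|\le\|\iota x\|_\infty\le\|x\|$. Let $W$ be an independent random $k\times k$ matrix that has a density and is within $1/2$ of the identity in the $\ell_\infty$ operator norm. Then

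$$\tfrac14\|x\|\le\|W\iota x\|_\infty\le2\|x\|.\tag{4.7}$$

Put $y_i=W\iota x_i$. For every nonzero $\lambda\in\mathbb R^k$, the vector $\iota'W'\lambda$ has a density on $V$. Thus, for *every* such $\lambda$, the signs $\sigma_i$ of $\lambda'y_i$ are almost surely nonzero, and they all agree with probability exactly $\eta'$.

Independently, draw $w$ from Lemma 4.3 with parameter $\eta'$, and a fair sign $s$. For $y\ne0$, let $\upsilon_y$ be the uniform law on the segment $\{ty:1\le t\le1+1/L\}$. Set

$$H_0=\sum_i|w_i|\,\upsilon_{s\,\mathrm{sign}(w_i)y_i}+\frac12\Big(1-\sum_i|w_i|\Big)(\upsilon_{y_1}+\upsilon_{-y_1}).$$

Each fixed projection of $H_0$ is almost surely continuous. By Lemma 4.3(ii),

$$H_0\{x:\lambda'x\le0\}=\tfrac12(1-s\,\sigma'w)\sim U(0,1).$$

Neither property is affected if $H_0$ is dilated about the origin by a random positive factor.

Let $\mathcal E$ be the event that the list consists of $z\pm u$ and that $w$ is as in Lemma 4.3(i). Its probability is at least $c=p_0/(1+B)$.

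On $\mathcal E$, dilate $H_0$ by $4/\epsilon$ and put $m=(4/\epsilon)\,s\,W\iota z$. By (4.7), $\|m\|_\infty\ge1/\epsilon$. Also $\|t(z\pm u)-z\|\le3/L$ for $1\le t\le1+1/L$. So mass at least $1-\epsilon$ lies within $24/(\epsilon L)=\epsilon$ of $m$.

Off $\mathcal E$, put $m=0$ and shrink $H_0$ until its support lies in $[-\epsilon,\epsilon]^k$.

Take the location model in which one observes the weights, together with $m$ and the segments translated by $\theta$. Let $H$ be the translated measure and $\hat\theta=\theta+m$. Both are functions of the data, and they have all the stated properties. □

**Remark 4.1.** The model is artificial. Its $l$-CD is singular, and the segments lie on rays from $\theta_0$. The purpose of the example is to show what cannot be deduced from the definition of an $l$-CD, as Theorem 3.1 of [13] is deduced from the definition of a CD. By Remark 3.1, the dimension must tend to infinity in any such example. By Theorem 3.2, the $l$-CDs cannot be studentized with a fixed pivot.

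**Remark 4.2.** The constant $c$ obtained here is very small, and we have not determined $\gamma^*$. In particular, we do not claim that the bound $1/2$ is sharp.
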